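\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\w{{\bm w}}\def\uu{{\bm u}}\def\rr{{\bm r}}\def\p{{\bm p}}\def\h{{\bm h}}
\def\z{{\bm z}}\def\g{{\bm g}}\def\x{{\bm x}}\def\y{{\bm y}}\def\e{{\bm e}}
\def\G{{\bm G}}\def\ze{{\bm\zeta}}\def\Sig{{\bm\Sigma}}
\def\Hb{{\mathbf H}}\def\Ib{{\mathbf I}}\def\Jb{{\mathbf J}}\def\Mb{{\mathbf M}}
\def\Bb{{\mathbf B}}\def\Cb{{\mathbf C}}\def\Vb{{\mathbf V}}
\def\R{{\mathbb R}}\def\E{{\mathbb E}}\def\PP{{\mathbb P}}
\def\cC{{\mathcal C}}\def\cD{{\mathcal D}}\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}\def\cK{{\mathcal K}}\def\cO{{\mathcal O}}
\DeclareMathOperator{\tr}{tr}

\title{SGD with Fletcher--Reeves Adaptive Momentum:\\ Summable Learning Rates and Harmonic-Mean Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
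\maketitle

\begin{abstract}
FRSGD, proposed by Wang and Ye, is stochastic gradient descent (SGD) whose momentum coefficient is the ratio of successive squared gradient norms. Their theory covers exact gradients only. We determine the long-run behavior of the stochastic method, without clipping, restarts, line search or variance reduction. When the gradient noise has a smooth density, FRSGD with learning rate $\alpha n^{-a}$, $0\le a\le 1$, converges with probability zero on every smooth objective. This range includes the constant and the Robbins--Monro power schedules. Summable learning rates, which stall SGD, make FRSGD converge, and on quadratics with isotropic noise the exact range is $1<a\le2$. With such a schedule, adaptive momentum can outperform tuned momentum. For smooth strongly convex objectives with isotropic or Gaussian-mixture noise, an average of the iterates is asymptotically normal on an event of probability close to one. Its variance is governed by the \emph{harmonic} mean of the squared noise norm, while that of SGD is governed by the arithmetic mean. The gain over all deterministic learning rate and momentum schedules can be arbitrarily large. For isotropic noise with a given harmonic mean, the constant is minimax optimal among all algorithms.
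\end{abstract}

\section{Introduction}
Training a model with parameters $\w$ on data $\xi$ leads to the risk minimization problem
\[
\min_{\w\in\R^d} f(\w):=\E\,\mathcal L(\w,\xi).
\]
At iteration $n\ge1$ an algorithm observes a stochastic gradient $\rr_n=\G(\w_n,\xi_n)$. The samples or mini-batches $\xi_n$ are i.i.d., $\G$ is continuous in $\w$, and $\E\,\G(\w,\xi)=\nabla f(\w)$. Starting from a deterministic $\w_1$ and $\p_1=\rr_1$, SGD with momentum iterates
\begin{equation}\label{eq:mom}
\p_n=\rr_n+\beta_n\p_{n-1},\qquad \w_{n+1}=\w_n-\alpha_n\p_n .
\end{equation}
To avoid tuning $\beta_n$, Wang and Ye \cite{WY} borrowed the Fletcher--Reeves formula \cite{FR} from the nonlinear conjugate gradient (NCG) method:
\begin{equation}\label{eq:FR}
\beta_n=\|\rr_n\|^2/\|\rr_{n-1}\|^2 .
\end{equation}
They named the method FRSGD and reported that it trains more accurate networks than constant momentum does. Both of their theorems concern exact gradients, and they list the convergence theory of FRSGD among their open problems.

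Two questions are therefore unanswered. Does FRSGD converge? Can its adaptive momentum do something that no tuned momentum can do? The usual analyses rely on the decay of products of the $\beta_n$. Here the product $\beta_{k+1}\cdots\beta_n=\|\rr_n\|^2/\|\rr_k\|^2$ does not decay when the noise persists, so the method never forgets a gradient.

\subsection{Our Contributions}
We address both questions for the unmodified recursion \eqref{eq:mom}--\eqref{eq:FR}.
\begin{itemize}[leftmargin=*]
\item \emph{The standard learning rates fail.} If the noise has a smooth density and $\alpha_n=\alpha n^{-a}$ with $0\le a\le1$, the iterates almost surely have no limit. For a strongly convex objective with additive Gaussian noise and any constant learning rate, they almost surely tend to infinity (Theorem~\ref{thm:no}).
\item \emph{Summable learning rates work.} For small $\alpha$ and $a$ slightly below $2$, FRSGD converges with high probability and an average of its iterates obeys a central limit theorem (Theorem~\ref{thm:clt}). On quadratics with isotropic noise the convergent range is exactly $1<a\le2$ (Theorem~\ref{thm:range}).
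\item \emph{Adaptive momentum can beat every momentum schedule.} For isotropic or Gaussian-mixture noise, the harmonic mean of the squared noise norm takes the place of its arithmetic mean (Theorem~\ref{thm:harm}). No method that is linear in the gradients achieves this, and in the worst case no method of any kind improves the constant (Theorem~\ref{thm:minimax}).
\end{itemize}

\subsection{Related Works}
The classical theory of the Fletcher--Reeves method uses exact gradients and a line search \cite{AB,GN}. Dividing the search direction by the squared gradient norm, as we do in Section~\ref{sec:alg}, is a standard device there. Stochastic NCG methods have been analyzed with variance reduction, a line search and a bound on $\beta_n$ \cite{Jin,WP}. We know of no earlier convergence theorem for \eqref{eq:mom}--\eqref{eq:FR} under persistent noise.

The closest dynamics is the stochastic heavy ball of Gadat, Panloup and Saadane \cite{GPS}, which is linear in the gradients and has deterministic memory weights. Our energy estimate uses a position--velocity cross term, a classical device that they also employ. Averaged SGD has limiting covariance $\Hb^{-1}\mathrm{Cov}(\G)\Hb^{-1}$, where $\Hb$ is the Hessian at the minimizer \cite{PJ}. The same covariance arises with constant momentum \cite{Tang} and for a version of Adam with increasing momentum \cite{AH}.

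It is known that a nonlinear transformation of the gradient can reduce this covariance \cite{PT,PJ,Jak}, and the minimax view of such transformations is due to Huber \cite{Hub}. Our covariance has the sandwich form familiar from those works. What is new is that Fletcher--Reeves momentum applies such a transformation implicitly, and that its nearly undamped dynamics can be controlled. Levy \cite{Levy} weights exact gradients by their inverse squared norms and obtains bounds in terms of a harmonic sum; his stochastic method uses adaptive mini-batches. The vector field $\rr/\|\rr\|^2$ and its divergence also underlie the James--Stein estimator \cite{Stein}.

\subsection{Organization}
Section~\ref{sec:alg} rewrites FRSGD and defines the averaged output. Section~\ref{sec:theory} states the theorems, first for general functions and then for quadratics. Section~\ref{sec:end} lists open problems. All proofs are in the appendix.

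\subsection{Notations}
Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The inversion in the unit sphere is $\iota(\rr)=\rr/\|\rr\|^2$. The positive constants $c,C$ may change from line to line. \emph{Throughout, $d\ge3$.}

\section{Algorithm: SGD with Adaptive Momentum}\label{sec:alg}
\subsection{FRSGD as a Sum of Inverted Gradients}
Dividing the first equation of \eqref{eq:mom} by $\|\rr_n\|^2$ shows that $\p_n=\|\rr_n\|^2\sum_{k\le n}\iota(\rr_k)$. With $\uu_1=\bm0$, FRSGD is therefore
\begin{equation}\label{eq:wu}
\uu_{n+1}=\uu_n+\iota(\rr_n),\qquad
\w_{n+1}=\w_n-\alpha_n\|\rr_n\|^2\uu_{n+1}.
\end{equation}
The method stops if some $\rr_n$ vanishes. Its mean behavior is described by
\[
\h(\w)=\E\,\iota(\G(\w,\xi)),\qquad m(\w)=\E\|\G(\w,\xi)\|^2 .
\]
Informally, \eqref{eq:wu} is a randomly forced oscillator with restoring force $\h$ and kinetic energy $\alpha_n\|\uu_n\|^2/2$. Noise adds energy of order $\alpha_n$ at each step. Near an equilibrium, the main loss of energy comes from the decrease of $\alpha_n$ itself, so the learning rate schedule has to supply the friction.

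\subsection{FRSGD with Summable Learning Rates and Averaging}
Our positive results use $\alpha_n=\alpha n^{-a}$ with $1<a\le 2$. The iterates oscillate slowly, and we smooth their running means $\bar\w_j=\frac1j\sum_{k\le j}\w_k$ over a short final window. For $n\ge3$, let $I_n$ consist of the last $\lfloor n/\log n\rfloor$ indices in $\{1,\dots,n\}$, and output
\begin{equation}\label{eq:avg}
\hat\w_n=\frac{\sum_{j\in I_n}j\alpha_j\|\rr_j\|^2\,\bar\w_j}{\sum_{j\in I_n}j\alpha_j\|\rr_j\|^2}.
\end{equation}
This uses no further gradients and does not affect the iteration.

\medskip\noindent{\sc Example 2.1:} Let $f(\w)=\frac12\|\w-\w^*\|^2$ on $\R^{500}$. Let the noise be $N(\bm0,s^2\Ib)$, where at each step $s^2=1$ with probability $0.9$ and $s^2=100$ otherwise. By the results below, the asymptotic variance per coordinate is $\E s^2=10.9$ for optimally tuned and averaged SGD with momentum. For \eqref{eq:avg} it is $\frac{d}{d-2}/\E s^{-2}\approx1.114$. The Cram\'er--Rao bound for an estimator that is \emph{told} every value of $s$ is $1/\E s^{-2}\approx1.110$.

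\section{Main Theory}\label{sec:theory}
Most of our results use the following condition on the noise $\z=\G(\w,\xi)-\nabla f(\w)$.
\begin{itemize}[leftmargin=9mm]
\item[(D)] $f$ is $C^3$ and $\z$ has a density $q_0(\w,\z)$ that is jointly $C^2$. The density and its derivatives up to order two are $O((1+\|\z\|)^{-d-5})$, locally uniformly in $\w$.
\end{itemize}
The noise is \emph{additive} if $\z$ does not depend on $\w$, and \emph{isotropic} if each $q_0(\w,\cdot)$ is radial. It is a \emph{Gaussian mixture} if each $q_0(\w,\cdot)$ is a finite mixture of centered nondegenerate Gaussians. Their covariances may be anisotropic and may depend on $\w$.

\begin{theorem}\label{thm:no}
Assume (D) and run FRSGD from any $\w_1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\alpha_n$ is nonincreasing, $\inf_n n\alpha_n>0$ and $\inf_n\alpha_{2n}/\alpha_n>0$, then $\PP(\w_n\text{ converges})=0$.
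\item Let $f$ be strongly convex, let the noise be additive with an everywhere positive density, and let $\alpha_n=\alpha n^{-a}$ with $\alpha>0$. Then $\PP(\|\w_n\|\to\infty)$ equals $1$ if $a=0$, and is positive if $0<a\le2$.
\end{enumerate}
\end{theorem}

Part (a) needs no convexity and no assumption on the critical points. It covers $\alpha n^{-a}$ for $0\le a\le1$, and step schedules with finitely many drops. Both parts are asymptotic, so they do not contradict the finite training runs in \cite{WY}. Part (b) also shows that the small failure probability in the next theorem cannot be removed.

For the convergence theorem we need no density. We assume the following at a point $\w^*$.
\begin{itemize}[leftmargin=9mm]
\item[(A)] On an open set $\cO\ni\w^*$, the functions $\h$ and $m$ are locally Lipschitz and $\E\|\G\|^4+\E\|\G\|^{-5/2}$ is locally bounded. Moreover $\h(\w)=\Jb(\w-\w^*)+O(\|\w-\w^*\|^2)$, where $\Jb$ is diagonalizable with positive real eigenvalues.
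\end{itemize}
The \emph{basin} of $\w^*$ consists of the points whose trajectory under $\dot\w=-\h(\w)$ stays in $\cO$ and tends to $\w^*$. Put
\[
\Sig=\mathrm{Cov}\big(\iota(\G(\w^*,\xi))\big),\qquad \bm S_n=\sum_{k\le n}\iota(\G(\w^*,\xi_k)).
\]

\begin{theorem}\label{thm:clt}
Assume (A). Let $\cK$ be a compact subset of the basin and let $\varepsilon\in(0,1)$. There is $\delta>0$ with the following property. If $\alpha_n=\alpha n^{-a}$ with $0<\alpha\le\delta$ and $2-\delta\le a<2$, then for every $\w_1\in\cK$ there is an event $\cC$ with $\PP(\cC)\ge1-\varepsilon$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item almost surely on $\cC$, $\|\w_n-\w^*\|^2=O(n^{-\lambda})$ for every $\lambda<a-1$;
\item $1_{\cC}\big(\sqrt n(\hat\w_n-\w^*)+\Jb^{-1}\bm S_n/\sqrt n\big)\to\bm0$ in probability, uniformly in $\w_1\in\cK$;
\item conditionally on $\cC$, $\sqrt n(\hat\w_n-\w^*)$ converges in law to $N(\bm0,\Vb)$, where $\Vb=\Jb^{-1}\Sig\Jb^{-T}$.
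\end{enumerate}
For any fixed $a\in(3/2,2)$, the same holds for all sufficiently small $\alpha$ when $\cK$ is a sufficiently small ball around $\w^*$.
\end{theorem}

The regularity in (A) holds for a finite sum of $C^3$ losses wherever no mini-batch gradient vanishes. In that generality the limit is a zero of $\h$, which need not be a critical point of $f$. Symmetry of the noise removes this bias. For the noise $\z$ at $\w^*$, define the arithmetic and harmonic means
\[
\sigma^2=\E\|\z\|^2,\qquad \tau^2=\big(\E\|\z\|^{-2}\big)^{-1}\le\sigma^2 .
\]

\begin{theorem}\label{thm:harm}
Assume (D), with isotropic or Gaussian-mixture noise. Let $\nabla f(\w^*)=\bm0$ and $\Hb=\nabla^2f(\w^*)\succ0$. Then (A) holds with $\cO=\R^d$ and $\Jb=(\tau^{-2}\Ib-2\Sig)\Hb$. If $f$ has bounded sublevel sets and no other critical point, in particular if $f$ is strongly convex, the basin is $\R^d$. The effective dimension $d_e=\tr\Sig/\|\Sig\|$ exceeds $2$, and
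\begin{equation}\label{eq:harm}
\tr(\Hb\Vb\Hb)\le\frac{\tau^2}{(1-2/d_e)^{2}}.
\end{equation}
For isotropic noise, $d_e=d$ and $\Vb=\dfrac{d\,\tau^2}{(d-2)^2}\,\Hb^{-2}$.
\end{theorem}

For averaged SGD, the left side of \eqref{eq:harm} equals $\sigma^2$ \cite{PJ}. In this measure FRSGD loses at most the factor $(1-2/d_e)^{-2}$, which is close to $1$ when the noise is spread over many directions. It gains the factor $\sigma^2/\tau^2$, which can be arbitrarily large.

\subsection{Quadratic Functions}
In this subsection $f(\w)=\frac12(\w-\w^*)^T\Hb(\w-\w^*)$ with $\Hb\succ0$, and the noise is additive, isotropic and satisfies (D). Here the range of exponents can be found exactly.

\begin{theorem}\label{thm:range}
Let $\w_1\neq\w^*$ and $\alpha_n=\alpha n^{-a}$ with $a\ge0$. Then
\[
\lim_{\alpha\downarrow0}\PP(\w_n\to\w^*)=\begin{cases}1,&1<a\le2,\\0,&\text{otherwise.}\end{cases}
\]
\end{theorem}

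We finally compare FRSGD with other methods. A \emph{method} makes $n$ adaptive stochastic gradient queries and returns a point $\tilde\w_n$. It may know $n$, $\Hb$ and the law of the noise, but not $\w^*$. It is \emph{linear} if its queries and its output are deterministic affine functions of the gradients observed so far. Linear methods include SGD with any deterministic schedules for the learning rate, the heavy-ball or Nesterov momentum, the preconditioner and the averaging weights. For $L>0$, define the truncated asymptotic risk
\[
\mathcal R_L=\limsup_{n\to\infty}\ \sup_{\|\w^*\|\le1}\E\min\{n\|\tilde\w_n-\w^*\|^2,\,L\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\varepsilon>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every noise law and every $L$, FRSGD with $\w_1=\bm0$ and output \eqref{eq:avg} satisfies
\[
\mathcal R_L\le\frac{d\,\tau^2}{(d-2)^2}\tr\Hb^{-2}+\varepsilon
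\]
whenever $\alpha>0$ and $2-a>0$ are sufficiently small.
\item For every noise law and all sufficiently large $L$, every linear method satisfies
\[
\mathcal R_L\ge\frac{\sigma^2}{d}\tr\Hb^{-2}-\varepsilon .
\]
\item For every $\tau>0$ there is a noise law with harmonic mean $\tau^2$ such that, for all sufficiently large $L$, every method satisfies
\[
\mathcal R_L\ge\frac{d\,\tau^2}{(d-2)^2}\tr\Hb^{-2}-\varepsilon .
\]
\end{enumerate}
\end{theorem}

The factor $(d-2)^2$ has two sources that agree. In (a) it comes from $\operatorname{div}\iota(\rr)=(d-2)\|\rr\|^{-2}$. In (c) it is the sharp constant in Hardy's inequality $4\int\|\nabla\phi\|^2\ge(d-2)^2\int\phi^2\|\z\|^{-2}$, whose left side is the Fisher information of the density $\phi^2$.

\section{Concluding Remarks}\label{sec:end}
Under the noise conditions above, we have shown that: 1) FRSGD does not converge with the usual learning rates; 2) it converges with suitable summable ones; 3) its momentum then acts as an inverse-variance weighting of the gradients, which is minimax optimal for isotropic noise and cannot be reproduced by tuning a schedule.

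Several problems remain. First, our results are asymptotic and $\delta$ depends on the problem. How long is the initial transient, and can an adaptive learning rate shorten it? Second, what happens on nonquadratic functions for $1<a\le3/2$? Third, does Theorem~\ref{thm:no}(a) hold for finite sums without interpolation, where the noise has no density?

\appendix
\section{Proof of Main Theorems}
Let $\E_n$ and $\PP_n$ denote conditioning on $\xi_1,\dots,\xi_{n-1}$, which determine $(\w_n,\uu_n)$. Put $\ze_n=\iota(\rr_n)-\h(\w_n)$ and $\nu_n=\|\rr_n\|^2-m(\w_n)$. Writing $\Delta$ for a forward difference, \eqref{eq:wu} becomes
\begin{equation}\label{eq:inc}
\Delta\uu_n=\h(\w_n)+\ze_n,\qquad
\Delta\w_n=-\alpha_n\big(m(\w_n)\uu_n+\nu_n\uu_n+\rr_n\big).
\end{equation}
While $\w_n$ lies in a set where $\E\|\G\|^4+\E\|\G\|^{-2}$ is bounded, $\ze_n$ and $\nu_n$ are martingale differences with bounded conditional variances.

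Under (D), the density $q(\w,\rr)=q_0(\w,\rr-\nabla f(\w))$ of $\G(\w,\xi)$ has the same smoothness and decay as $q_0$. Since $d\ge3$, it follows that $\E\|\G\|^4+\E\|\G\|^{-5/2}$ is locally bounded, that $\h$ and $m$ are $C^2$, and that $m>0$.

We twice use L\'evy's zero--one law: $\PP_n(\mathcal A)\to1_{\mathcal A}$ almost surely for every event $\mathcal A$ determined by $(\xi_k)$.

\subsection{Proof of Theorem \ref{thm:no}}
We first show that the state cannot remain in a region of low energy. The argument is a discrete analogue of the $L^2$ estimate for a diffusion with divergence-free drift.

\begin{lemma}\label{lem:escape}
In the setting of Theorem~\ref{thm:no}(a), suppose that $\alpha_n\to0$. For every $\bar\w$ there are $\rho,\epsilon>0$ such that, almost surely, $(\w_n,\uu_n)$ lies outside
\[
B_n=\{(\w,\uu):\|\w-\bar\w\|\le\rho,\ \|\uu\|\le\epsilon/\sqrt{\alpha_n}\}
\]
for infinitely many $n$.
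\end{lemma}

\begin{proof}
Choose $\rho>0$ and disjoint closed balls $O_1,O_2\subset\R^d\setminus\{\bm0\}$ such that $q(\w,\rr)\ge c$ for $\|\w-\bar\w\|\le2\rho$ and $\rr\in O_1\cup O_2$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $\|\w-\bar\w\|\le2\rho$. Define the measure $d\pi=\chi(\w)m(\w)^{-1}d\w\,d\uu$. The constants below do not depend on $n$ or on $\epsilon\le1$. Note that $\alpha_{n+1}\ge c\alpha_n$.

The transition operator at time $n$ is
\[
P_n\phi(\w,\uu)=\int q(\w,\rr)\,\phi(T_\rr(\w,\uu))\,d\rr,\quad
T_\rr(\w,\uu)=\big(\w-\alpha_n\|\rr\|^2(\uu+\iota(\rr)),\ \uu+\iota(\rr)\big).
\]
Each $T_\rr$ is a translation followed by a shear, so it preserves Lebesgue measure. Let $\phi$ be bounded and supported in $B_{n+1}$. Its Lebesgue norm $\|\phi\|_2$ is comparable to its $L^2(\pi)$ norm $\|\phi\|_\pi$.

\emph{The measure $\pi$ is almost invariant.} With $\tilde q=\chi q/m$, a change of variables gives
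\[
\int P_n(\phi^2)\,d\pi=\iint\phi(\w,\uu)^2\int\tilde q(\w+\alpha_n\|\rr\|^2\uu,\rr)\,d\rr\,d\w\,d\uu .
\]
Expand $\tilde q$ in its first argument. On $B_{n+1}$ the term of order zero integrates to $1/m(\w)$. The term of order one integrates to
\[
\alpha_n\uu^T\nabla_\w\int\|\rr\|^2\tilde q(\w,\rr)\,d\rr=\alpha_n\uu^T\nabla\chi(\w)=0 .
\]
By (D), the remainder is at most $C\alpha_n^2\|\uu\|^2\le C\epsilon^2\alpha_n$. Hence
\begin{equation}\label{eq:inv}
\int P_n(\phi^2)\,d\pi\le(1+C\epsilon^2\alpha_n)\|\phi\|_\pi^2 .
\end{equation}

\emph{The noise contracts the norm.} We have
\[
P_n(\phi^2)-(P_n\phi)^2=\tfrac12\iint q(\w,\rr)q(\w,\rr')(\phi\circ T_\rr-\phi\circ T_{\rr'})^2\,d\rr\,d\rr' .
\]
For $\rr\in O_1$, $\rr'\in O_2$ and large $n$, the integrand vanishes unless $\|\w-\bar\w\|\le\rho+C\sqrt{\alpha_n}\le2\rho$. Thus, with $S=T_{\rr'}\circ T_\rr^{-1}$,
\[
\int\big(P_n(\phi^2)-(P_n\phi)^2\big)d\pi\ge c\int_{O_1}\!\int_{O_2}\|\phi-\phi\circ S\|_2^2\,d\rr'd\rr .
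\]
The map $S$ preserves Lebesgue measure and shifts $\uu$ by the fixed vector $\iota(\rr')-\iota(\rr)$, whose norm is at least some $c_1>0$. For $k=\lceil3\epsilon/(c_1\sqrt{\alpha_{n+1}})\rceil$, the functions $\phi$ and $\phi\circ S^k$ have disjoint supports. Therefore
\[
\|\phi\|_2\le\|\phi-\phi\circ S^k\|_2\le k\|\phi-\phi\circ S\|_2 .
\]
Once $n$ is large in terms of $\epsilon$, we have $k\le C\epsilon/\sqrt{\alpha_n}$. Together with \eqref{eq:inv}, this gives
\[
\|P_n\phi\|_\pi^2\le\big(1+C\epsilon^2\alpha_n-c\epsilon^{-2}\alpha_n\big)\|\phi\|_\pi^2 .
\]
Since $\inf n\alpha_n>0$, we can fix $\epsilon$ so that this factor is at most $1-d/n$.

Let $\phi_M=1_{B_M}$ and $\phi_n=1_{B_n}P_n\phi_{n+1}$ for $n<M$. Then $\phi_N$ is the probability of lying in $B_n$ for all $N\le n\le M$, as a function of the state at time $N$. For large $N$,
\[
\|\phi_N\|_\pi^2\le(N/M)^d\,\pi(B_M)\le C(N/M)^dM^{d/2}\to0\quad\text{as }M\to\infty .
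\]
So from Lebesgue-almost every state at time $N$, the probability of remaining in the sets $B_n$ forever is zero.

\emph{The state has a density.} The pair $(\rr_1,\rr_2)$ has a density, and hence so does $(\x,\uu_3)$, where $\x=\iota(\rr_1)$. By \eqref{eq:wu},
\[
\w_3=\w_1-\alpha_1\iota(\x)-\alpha_2\uu_3/\|\uu_3-\x\|^2 .
\]
The Jacobian determinant of $(\x,\uu_3)\mapsto(\w_3,\uu_3)$ is a rational function. It is nonzero at $\uu_3=\bm0$, and therefore almost everywhere. Thus $(\w_3,\uu_3)$ has a density. Every later state has one too, because the maps $T_\rr$ preserve null sets. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}(a)]
It suffices to exclude convergence on the event that all iterates lie in a given closed ball $\cD$.

Suppose first that $\inf\alpha_n>0$. Choose $R$ such that $\PP(1/R\le\|\G(\w,\xi)\|\le R)\ge3/4$ on $\cD$. By the conditional Borel--Cantelli lemma, almost surely on our event, $\|\rr_{n-1}\|$ and $\|\rr_n\|$ both lie in $[1/R,R]$ for infinitely many $n$. Convergence would force $\|\rr_n\|^2\uu_{n+1}\to\bm0$, and hence $\uu_n,\uu_{n+1}\to\bm0$ along these $n$. This contradicts $\|\Delta\uu_n\|\ge1/R$.

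Now let $\alpha_n\to0$. We claim that convergence almost surely implies $\alpha_n\|\uu_n\|^2\to0$. Let $\|\h\|\le C_0$ and $m\ge m_0>0$ on $\cD$, and let $\alpha_{2n}\ge c_0\alpha_n$. Fix $\epsilon>0$ and put $\ell=\lceil\epsilon/(8C_0\sqrt{\alpha_n})\rceil$. Then $\ell\to\infty$, and $\ell\le\min\{n,\epsilon/(4C_0\sqrt{\alpha_n})\}$ for large $n$. By Doob's inequality, for large $n$ the bounds
\[
\Big\|\sum_{k=n}^{j}1_{\{\w_k\in\cD\}}\ze_k\Big\|\le C_0\ell,\qquad
\Big|\sum_{k=n}^{j}1_{\{\w_k\in\cD\}}\nu_k\Big|\le\frac{m_0\ell}2\qquad(n\le j<n+\ell)
\]
hold with $\PP_n$-probability at least $1/2$. Suppose that they hold, that the iterates stay in $\cD$, and that $\alpha_n\|\uu_n\|^2>\epsilon^2$. Then $\|\uu_{j+1}-\uu_n\|\le2C_0\ell\le\|\uu_n\|/2$ for these $j$. Projecting \eqref{eq:wu} on the direction of $\uu_n$ gives
\[
\|\w_{n+\ell}-\w_n\|\ge c_0\alpha_n\cdot\frac{m_0\ell}{2}\cdot\frac{\|\uu_n\|}{2}\ge\frac{c_0m_0\epsilon^2}{32C_0}=:\delta .
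\]
Let $\mathcal A_N$ be the event that all iterates lie in $\cD$ and $\|\w_j-\w_k\|<\delta$ for all $j,k\ge N$. We have shown that $\PP_n(\mathcal A_N)\le1/2$ whenever $n$ is large and $\alpha_n\|\uu_n\|^2>\epsilon^2$. By L\'evy's law, almost surely on $\mathcal A_N$ this happens only finitely often. The claim follows.

Countably many of the open balls $\|\w-\bar\w\|<\rho(\bar\w)$ from Lemma~\ref{lem:escape} cover $\R^d$. By the claim, a convergent trajectory eventually remains in the sets $B_n$ belonging to one of them. By the lemma, this has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}(b)]
Let $\mu$ be the strong convexity constant, and write $\rr_n=\g_n+\z_n$ with $\g_n=\nabla f(\w_n)$. Fix $n$ and put $R=\max\{4,\,36/(\mu\alpha_n),\,2\E\|\z\|\}$. Suppose that
\begin{equation}\label{eq:trigger}
\|\uu_n\|\ge1,\qquad\|\rr_n\|\ge R,\qquad\|\g_n\|\le2\|\rr_n\| .
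\end{equation}
Independently of the past, $\|\z_{n+k}\|\le2^kR$ for all $k\ge1$ with probability at least $1/2$, by Markov's inequality. On this event we show by induction that $\|\rr_{n+k}\|\ge2^kR$ and $\|\g_{n+k}\|\le2\|\rr_{n+k}\|$.

If these bounds hold up to $k$, then $\|\uu_{n+k+1}\|\ge1-2/R\ge1/2$. Also $\alpha_{n+k}\ge\alpha_n(k+1)^{-2}\ge2^{-k}\alpha_n/3$, so $\mu\alpha_{n+k}\|\rr_{n+k}\|\ge12$. Strong convexity gives
\[
\|\g_{n+k+1}\|\ge\tfrac12\mu\alpha_{n+k}\|\rr_{n+k}\|^2-\|\g_{n+k}\|\ge4\|\rr_{n+k}\|\ge2^{k+2}R .
\]
Hence $\|\rr_{n+k+1}\|\ge\|\g_{n+k+1}\|/2\ge2^{k+1}R$. This completes the induction and shows that $\|\w_k\|\to\infty$.

Now suppose only that $\|\w_n\|\le B$. If $\|\uu_n\|\ge1$, the event $\|\z_n\|\ge R+2\|\g_n\|$ implies \eqref{eq:trigger}. If $\|\uu_n\|<1$, the event $\|\rr_n\|\le1/2$ gives $\|\uu_{n+1}\|\ge1$ and $\|\w_{n+1}\|\le B+\alpha$, so the previous case applies at time $n+1$. The density is continuous and positive, so $\PP_n(\|\w_k\|\to\infty)\ge c(B,n)>0$. This proves positivity.

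For $a=0$ the bound does not depend on $n$. By L\'evy's law, almost every trajectory that visits a ball infinitely often tends to infinity. Such trajectories therefore form a null set, and $\|\w_n\|\to\infty$ almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
Translate so that $\w^*=\bm0$. Let $\alpha_n=\alpha n^{-a}$ with $\alpha\le1$, and put $\gamma_n=n^2\alpha_n$. The motion is overdamped while $\gamma_n$ is small and oscillatory once $\gamma_n$ is large. The next lemma covers both regimes. In it, $\langle\cdot,\cdot\rangle$ is an arbitrary inner product on $\R^d$, $|\cdot|$ is its norm, and $\nabla U$ is the gradient with respect to it.

\begin{lemma}\label{lem:energy}
Let $U:\R^d\to\R$ have a Lipschitz gradient, with $U(\bm0)=0$ and $U(\w)\ge c|\w|^2$. Suppose that for some $\rho_1,\bar m,\kappa>0$ and $D\ge0$, on $\{U\le\rho_1\}$ the function $\E\|\G\|^4+\E\|\G\|^{-2}$ is bounded and
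\[
m\le\bar m,\qquad\langle\w,\h\rangle\ge\kappa U,\qquad|\h-m\nabla U|\le D|\w|^2 .
\]
Let $1<a_1\le2$ and $0<\lambda<a_1-1$ satisfy $\lambda(1+2\bar m/\kappa)<a_1$. If $D>0$, assume $\lambda>1/2$ and put $\Lambda_n=\max\{1,\gamma_n\}$. If $D=0$, put $\Lambda_n=1$. Define
\[
\cH_n=U(\w_n)+\tfrac12\alpha_n|\uu_n|^2 .
\]
Then there are $\rho_0,N_0,C>0$ such that, for all $a\in[a_1,2]$, $\alpha\le1$ and $N\ge N_0$,
\[
\PP_N\big(\cH_n\le\rho_1/A_n\text{ for all }n\ge N\big)\ge1-C\alpha N^{1+\lambda-a}
\quad\text{on }\{\Lambda_N\cH_N\le\rho_0\}.
\]
Here $A_n\ge1$ is a deterministic sequence, depending on $(\alpha,a,N)$, that tends to infinity. If $a<2$, then $\inf_{n\ge N}A_nn^{-\lambda}>0$. If $D=0$, any $\rho_0\in(0,\rho_1)$ may be prescribed.
\end{lemma}

\begin{proof}
\emph{A modified energy.} Choose $b$ slightly above $\lambda/\kappa$, so that $\lambda':=\min\{b\kappa,\,a_1-2b\bar m\}>\lambda$. For a constant $\Gamma\ge1$ to be fixed later, put
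\begin{gather*}
\theta_n=\min\{1,\gamma_n/\Gamma\},\qquad b_n=b\theta_n/n,\qquad K_n=\alpha_n|\uu_n|^2,\\
Q_n=\theta_nU(\w_n)+K_n/2,\qquad \cE_n=\cH_n-b_n\langle\w_n,\uu_n\rangle .
\end{gather*}
Until $\Gamma$ is fixed, the constants do not depend on $\Gamma,n,\alpha,a$. We have $\theta_n\cH_n\le Q_n\le\cH_n$ and
\begin{equation}\label{eq:coef}
0\le b_n-b_{n+1}\le\frac{b_n}n,\qquad
\frac an-\frac3{n^2}\le\frac{\alpha_n-\alpha_{n+1}}{\alpha_n}\le\frac2n,\qquad
b_n\le b\sqrt{\frac{\theta_n\alpha_n}{\Gamma}} .
\end{equation}
The last inequality gives, for every state,
\begin{equation}\label{eq:cross}
|\cE_n-\cH_n|\le b_n|\w_n||\uu_n|\le\eta Q_n,\qquad\eta:=C\Gamma^{-1/2}.
\end{equation}

\emph{One step.} Suppose that $\cH_n\le\rho_1$, and drop the index $n$ from the state. Since $\nabla U$ is Lipschitz and $b_n\le b\sqrt{\alpha_n}$,
\begin{align*}
\cE_{n+1}-\cE_n\le{}&-\tfrac12(\alpha_n-\alpha_{n+1})|\uu|^2+(b_n-b_{n+1})\langle\w,\uu\rangle
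+\langle\nabla U-b_{n+1}\uu,\Delta\w\rangle\\
&+\langle\alpha_{n+1}\uu-b_{n+1}\w,\Delta\uu\rangle+C\big(|\Delta\w|^2+\alpha_n|\Delta\uu|^2\big).
\end{align*}
Substitute \eqref{eq:inc} in the two linear terms. The terms containing $\nu_n$ and $\ze_n$ form
\[
X_n=-\alpha_n\nu_n\langle\nabla U-b_{n+1}\uu,\uu\rangle+\langle\alpha_{n+1}\uu-b_{n+1}\w,\ze_n\rangle .
\]
It satisfies $\E_nX_n=0$ and $\E_nX_n^2\le C\alpha_n\cH_n$. The term containing $\rr_n$ and the quadratic remainder are bounded by a variable $Y_n\ge0$ with $\E_nY_n\le C\alpha_n$. What is left of the two linear terms is
\[
\alpha_n\langle\h-m\nabla U,\uu\rangle-(\alpha_n-\alpha_{n+1})\langle\h,\uu\rangle+b_{n+1}mK_n-b_{n+1}\langle\w,\h\rangle .
\]
We bound these four terms in order. Since $\gamma_n/\theta_n=\max\{\Gamma,\gamma_n\}$, the first is at most
\[
\frac Dn\sqrt{\gamma_n/\theta_n}\,|\w|\cdot\sqrt{\theta_n}\,|\w|\sqrt{K_n}\le\frac{CD}{n}\sqrt{\Gamma\Lambda_n\cH_n}\;Q_n .
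\]
The second is at most $C\alpha_n|\uu|/n\le K_n/n^2+C\alpha_n$, and we absorb $C\alpha_n$ into $Y_n$. The third is at most $b\bar mK_n/n$. The fourth is at most $-(1-1/n)b\kappa\theta_nU/n$. Using \eqref{eq:coef} and \eqref{eq:cross} for the terms that come from the change of coefficients, we obtain
\[
\cE_{n+1}\le\cE_n-\frac{Q_n}{n}\Big(\lambda'-\frac Cn-\frac C{\sqrt\Gamma}-CD\sqrt{\Gamma\Lambda_n\cH_n}\Big)+X_n+Y_n .
\]

If $D=0$, set $\rho=\rho_1$. If $D>0$, we will take $\rho\le\rho_1$ small and $\rho_0=\rho/2$. In both cases the ratio $\rho_0/\rho<1$ is known in advance. Choose $\Gamma$ and $N_0$ large and then, if $D>0$, choose $\rho$ small. Since $Q_n\ge\theta_n\cE_n/(1+\eta)$, we can arrange that $(1+\eta)\rho_0<(1-\eta)\rho$ and that
\begin{equation}\label{eq:step}
\cE_{n+1}\le(1-\lambda\theta_n/n)\,\cE_n+X_n+Y_n
\end{equation}
whenever $n\ge N_0$, $\cH_n\le\rho$ and $\Lambda_n\cH_n\le2\Gamma\rho$.

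\emph{The weights.} Let $A_N=\Lambda_N$ and $A_{n+1}=A_n(1+1/n)^{\lambda\theta_n}$. Then $A_{n+1}(1-\lambda\theta_n/n)\le A_n$. The sequence $\theta_n$ is nondecreasing, and it eventually equals $1$ if $a<2$. This gives the stated growth of $A_n$. We also have
\[
A_n\le n^\lambda,\qquad\Lambda_n\le2\Gamma A_n .
\]
Both are clear if $D=0$. If $D>0$, then $2-a<1/2<\lambda$, so $A_N\le N^\lambda$, which gives the first. The second follows by induction. If $\gamma_n<\Gamma$, then $\Lambda_{n+1}\le2\Gamma$. Otherwise $\theta_n=1$ and $\Lambda_{n+1}/\Lambda_n=(1+1/n)^{2-a}\le A_{n+1}/A_n$.

\emph{Stopping.} Let $T=\inf\{n\ge N:A_n\cH_n>\rho\}$. Inequality \eqref{eq:step} applies for $N\le n<T$. If $\Lambda_N\cH_N\le\rho_0$ and $T<\infty$, then
\[
(1-\eta)\rho\le A_T\cE_T\le(1+\eta)\rho_0+\sum_{N\le n<T}A_{n+1}(X_n+Y_n).
\]
For $n<T$, both $A_{n+1}^2\E_nX_n^2$ and $A_{n+1}\E_nY_n$ are at most $CA_{n+1}\alpha_n$. Moreover $\sum_{n\ge N}A_{n+1}\alpha_n\le C\alpha N^{1+\lambda-a}$. Doob's inequality for the $X_n$ and Markov's inequality for the $Y_n$ now give the required bound on $\PP_N(T<\infty)$.
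\end{proof}

We next treat the initial phase. Let $\cD\ni\w_1$ be a compact subset of $\cO$, and let $1_n$ be the indicator that $\w_1,\dots,\w_n\in\cD$. By Minkowski's inequality and \eqref{eq:inc}, for every $a\ge0$,
\begin{equation}\label{eq:crude}
\|1_n\uu_n\|_{L^2}\le Cn,\qquad\|1_n\Delta\w_n\|_{L^2}\le Cn\alpha_n .
\end{equation}
Taking for $\cD$ a neighborhood of the starting points, we see that for fixed $N$,
\begin{equation}\label{eq:fixedN}
\w_N-\w_1\to\bm0\quad\text{and}\quad\alpha_N\|\uu_N\|^2\to0\quad\text{in probability as }\alpha\to0 ,
\end{equation}
and $\PP(1_N=1)\to1$. These limits are uniform for $\w_1$ in a compact subset of $\cO$.

\begin{lemma}\label{lem:slow}
Assume (A). Let $\cK$ be a compact subset of the basin and let $\eta>0$. There are a compact set $\cD\subset\cO$ and deterministic times $N=N(\alpha,a)$ such that, as $\alpha\downarrow0$ and $a\uparrow2$ jointly, $N\to\infty$, $\gamma_N\to0$ and
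\[
\inf_{\w_1\in\cK}\PP\big(1_N=1,\ \|\w_N\|\le\eta,\ \alpha_N\|\uu_N\|^2\le\eta\big)\to1 .
\]
\end{lemma}

\begin{proof}
The flow $\Phi_t$ of $\dot\w=-m(\w)\h(\w)$ is a time change of the flow of $-\h$. The origin is asymptotically stable, so it attracts $\cK$ uniformly. Choose $T>0$ such that $\|\Phi_t(\w)\|\le\eta/2$ for $t\ge T$ and $\w\in\cK$. Let $\cD\subset\cO$ be a compact neighborhood of $\{\Phi_t(\w):\w\in\cK,\ 0\le t\le T+1\}$. We may assume $a\ge7/4$.

Put $s_n=\sum_{k<n}k\alpha_k$, and let $N$ be the first index with $s_N\ge T$. Since $k\alpha_k\le\alpha$, we have $N\ge T/\alpha$ and $s_N\le T+1$. Concavity gives $\gamma_{k+1}-\gamma_k\le(2-a)k\alpha_k$, so
\[
\gamma_N\le\alpha+(2-a)(T+1)\to0 .
\]
Next,
\[
\uu_n-n\h(\w_n)=-\h(\w_n)+\sum_{k<n}\big(\h(\w_k)-\h(\w_n)\big)+\sum_{k<n}\ze_k .
\]
The function $\h$ is Lipschitz on $\cD$, and $\sum_{k<n}\|\w_k-\w_n\|\le\sum_{j<n}j\|\Delta\w_j\|$. Hence \eqref{eq:crude} gives
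\[
\|1_n(\uu_n-n\h(\w_n))\|_{L^2}\le C(n\gamma_n+\sqrt n).
\]
By \eqref{eq:inc}, $\Delta\w_n=-n\alpha_nm(\w_n)\h(\w_n)+\e_n$, where
\[
\e_n=-\alpha_n\big[m(\w_n)(\uu_n-n\h(\w_n))+\rr_n\big]-\alpha_n\nu_n\uu_n .
\]
The last term is a martingale difference. Therefore
\[
\E\max_{n\le N}\Big\|\sum_{k<n}1_k\e_k\Big\|
\le C\sum_{k<N}\alpha_k(k\gamma_k+\sqrt k)+C\Big(\sum_{k<N}k^2\alpha_k^2\Big)^{1/2}
\le C(\gamma_N+\sqrt\alpha).
\]
The points $\Phi_{s_n}(\w_1)$ satisfy the same recursion with errors $O(n^2\alpha_n^2)$ in place of $\e_n$, and these errors sum to $O(\alpha)$. By the discrete Gronwall inequality, the maximum of $\|\w_n-\Phi_{s_n}(\w_1)\|$ over $n\le N$, up to and including the exit time from $\cD$, tends to zero in probability. So with probability tending to one there is no exit and $\|\w_N\|\le\eta$. Finally, $\E[1_N\alpha_N\|\uu_N\|^2]\le C\gamma_N$ by \eqref{eq:crude}. All bounds are uniform in $\w_1\in\cK$.
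\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{The event $\cC$.} Take the inner product in which an eigenbasis of $\Jb$ is orthonormal, and let $U(\w)=\langle\w,\Jb\w\rangle/(2m(\bm0))$. Then $|\h-m\nabla U|\le D|\w|^2$ near $\bm0$ for some $D>0$. By decreasing $\rho_1$ we can make $2\bar m/\kappa$ as close to $1$ as we wish. Since $2(a_1-1)\le a_1$, Lemma~\ref{lem:energy} applies whenever $1/2<\lambda<a_1-1$.

For the main statement, use it with $a_1=7/4$ and exponent $\lambda_0=3/5$. Lemma~\ref{lem:slow} provides a time $N\ge N_0$ such that $1_N=1$ and $\Lambda_N\cH_N\le\rho_0$ with probability tending to one. For the local statement, use $a_1=a$ and any $\lambda_0\in(1/2,a-1)$. Take $\cK\subset\{U\le\rho_0/2\}$ and $N=N_0$, and apply \eqref{eq:fixedN} instead.

In both cases, let $\cC$ be the event that $1_N=1$ and $\cH_n\le\rho_1/A_n$ for all $n\ge N$. The failure probability in Lemma~\ref{lem:energy} is at most $C\alpha$, so $\PP(\cC)\ge1-\varepsilon$ in the stated parameter ranges.

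From now on $\alpha$ and $a$ are fixed, and all estimates are uniform in $\w_1\in\cK$. On $\cC$, the iterates stay in a fixed compact set $\cD'\subset\cO$ and satisfy $\|\w_n\|^2\le C_1n^{-\lambda_0}$ for a deterministic $C_1$.

\emph{Part (a).} Let $1/2<\lambda<a-1$. On $\cC$ we have $\Lambda_n\cH_n\le Cn^{2-a-\lambda_0}\to0$. Thus, at every sufficiently large time $N'$, $\cC$ is contained in the starting event of Lemma~\ref{lem:energy} for $a_1=a$ and the exponent $\lambda$. The failure probability $C(N')^{1+\lambda-a}$ tends to zero. Consequently
\begin{equation}\label{eq:tight}
\lim_{B\to\infty}\ \sup_{\w_1\in\cK}\PP\Big(\cC\cap\Big\{\sup_nn^\lambda\|\w_n\|^2>B\Big\}\Big)=0 ,
\end{equation}
which proves (a).

\emph{Part (b).} The symbols $O_P$ and $o_P$ below refer to the event $\cC$. Summing \eqref{eq:inc} gives
\begin{equation}\label{eq:sum}
\uu_{j+1}=j\Jb\bar\w_j+\bm S_j+\bm R_j,\quad
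\bm R_j=\sum_{k\le j}\big(\h(\w_k)-\Jb\w_k\big)+\sum_{k\le j}\big(\ze_k-\iota(\G(\bm0,\xi_k))\big).
\end{equation}
On $\cC$, the first sum in $\bm R_j$ is $O(j^{1-\lambda_0})=o(\sqrt j)$. In the second sum, multiply the $k$th term by the indicator of $\{\w_k\in\cD',\ \|\w_k\|^2\le C_1k^{-\lambda_0}\}$. This changes nothing on $\cC$ and produces a martingale. The variances of its increments tend to zero, because
\[
\E\|\iota(\G(\w,\xi))-\iota(\G(\bm0,\xi))\|^2\to0\quad\text{as }\w\to\bm0 .
\]
This limit follows from the continuity of $\G$ and the uniform integrability supplied by the bound on $\E\|\G\|^{-5/2}$. By Doob's inequality, $\max_{j\le n}\|\bm R_j\|=o_P(\sqrt n)$.

Let $\ell=\lfloor n/\log n\rfloor$, $\omega_j=j\alpha_j\|\rr_j\|^2$ and $W_n=\sum_{j\in I_n}\omega_j$. Multiply \eqref{eq:sum} by $\alpha_j\|\rr_j\|^2$ and sum over $I_n$. By \eqref{eq:wu} the left side telescopes, and we get the identity
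\begin{equation}\label{eq:tele}
\Jb\hat\w_n=\frac{\w_{n-\ell+1}-\w_{n+1}}{W_n}-\sum_{j\in I_n}\frac{\omega_j}{W_n}\cdot\frac{\bm S_j+\bm R_j}{j}.
\end{equation}
Since $j\alpha_j$ decreases and $\sum_{j\in I_n}\nu_j=O_P(\sqrt\ell)$, we have $W_n\ge n\alpha_n\ell\,(m(\bm0)+o_P(1))$. As $3/2<a<2$, we can use \eqref{eq:tight} with $\max\{1/2,2a-3\}<\lambda<a-1$. The first term in \eqref{eq:tele} is then
\[
O_P\big(n^{a-2-\lambda/2}\log n\big)=o_P(n^{-1/2}).
\]
Kolmogorov's inequality gives $\max_{j\in I_n}\|\bm S_j-\bm S_n\|=O_P(\sqrt\ell)$, and $j/n\to1$ uniformly on $I_n$. The sum in \eqref{eq:tele} is a convex combination, so it equals $\bm S_n/n+o_P(n^{-1/2})$. This proves (b).

\emph{Part (c).} R\'enyi's mixing theorem \cite{Ren} states that the central limit theorem for i.i.d.\ sums remains valid conditionally on any fixed event of positive probability. Apply it to $\bm S_n$ and $\cC$, and use (b).
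\end{proof}

\subsection{Proof of Theorem \ref{thm:harm}}
\begin{proof}
The regularity and moment bounds in (A) were checked at the start of the appendix. Write $\h(\w)=\tilde\h(\w,\nabla f(\w))$, where
\[
\tilde\h(\w,\g)=\int\iota(\rr)\,q_0(\w,\rr-\g)\,d\rr
\]
is $C^2$. The noise is symmetric, so $\tilde\h(\w,\bm0)=\bm0$ for every $\w$. Hence $\h(\w^*)=\bm0$ and $\Jb=\Mb\Hb$, where $\Mb=D_\g\tilde\h(\w^*,\bm0)$. For $d\ge3$, the weak derivative of $\iota$ is the locally integrable function
\[
D\iota(\rr)=\|\rr\|^{-2}\Ib-2\iota(\rr)\iota(\rr)^T .
\]
Thus $D_\g\tilde\h(\w,\g)=\E\,D\iota(\g+\z)$, and $\Mb=\tau^{-2}\Ib-2\Sig$.

We claim that $\tilde\h(\w,\g)=\Bb(\w,\g)\g$, where $\Bb$ is symmetric, positive definite and continuous in $\g$. For isotropic noise and fixed $\w$, rotational symmetry gives
\begin{equation}\label{eq:radial}
\tilde\h(\w,\g)=\varphi(\|\g\|)\,\g .
\end{equation}
By the divergence theorem, $d\,\varphi(s)$ is the average of $(d-2)\E\|\g+\z\|^{-2}$ over the ball $\|\g\|\le s$. So $\varphi$ is continuous and positive on $[0,\infty)$. For $\z\sim N(\bm0,\Cb)$, use $\|\rr\|^{-2}=\int_0^\infty e^{-t\|\rr\|^2}dt$ and complete the square to get
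\[
\E\,\iota(\g+\z)=\Big(\int_0^\infty(\Ib+2t\Cb)^{-1}\,\E e^{-t\|\g+\z\|^2}\,dt\Big)\g .
\]
The matrix is positive definite. It is continuous in $\g$, because $\E e^{-t\|\g+\z\|^2}\le\det(\Ib+2t\Cb)^{-1/2}$. Averaging over the mixture proves the claim.

It follows that $\Mb=\Bb(\w^*,\bm0)\succ0$. Then $\Jb$ is similar to $\Hb^{1/2}\Mb\Hb^{1/2}\succ0$, which completes (A). Along $\dot\w=-\h(\w)$ we have $\dot f=-\nabla f^T\Bb\nabla f$, which is negative away from critical points. LaSalle's invariance principle gives the statement about the basin.

Finally, $\tr\Sig=\tau^{-2}$, so the least eigenvalue of $\Mb$ is $\tau^{-2}(1-2/d_e)$. Thus $d_e>2$, and \eqref{eq:harm} follows from $\Hb\Vb\Hb=\Mb^{-1}\Sig\Mb^{-1}$. For isotropic noise, $\Sig=\Ib/(d\tau^2)$, which gives the formula for $\Vb$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:range}}
\begin{proof}
Take $\w^*=\bm0$. For $0\le a\le1$, apply Theorem~\ref{thm:no}(a).

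For $a>2$, let $\cD$ be a closed ball centered at $\w_1$ that excludes $\bm0$. By \eqref{eq:crude}, the expected length of the path up to its exit from $\cD$ is at most $C\sum_nn\alpha_n=O(\alpha)$. The probability of ever leaving $\cD$ is therefore $O(\alpha)$.

Let $1<a\le2$. By \eqref{eq:radial}, $\h(\w)=\varphi(\|\Hb\w\|)\Hb\w$, while $m(\w)=\|\Hb\w\|^2+\sigma^2$. Fix $R>\|\Hb\w_1\|$. Put $\psi(s)=\varphi(s)/(s^2+\sigma^2)$ for $s\le R$ and $\psi(s)=\psi(R)$ for $s>R$. Define
\[
\langle\x,\y\rangle=\x^T\Hb\y,\qquad U(\w)=\int_0^{\|\Hb\w\|}s\,\psi(s)\,ds,\qquad\rho_1=\int_0^Rs\,\psi(s)\,ds .
\]
In this inner product, $\nabla U=\psi(\|\Hb\w\|)\Hb\w$. This continuous field equals $\h/m$ on $\{U\le\rho_1\}$ and is linear outside, so it is Lipschitz. The function $\psi$ lies between two positive constants, and $\langle\w,\h\rangle=\varphi(\|\Hb\w\|)\|\Hb\w\|^2$.

Hence Lemma~\ref{lem:energy} applies with $D=0$, $a_1=a$, a small $\lambda>0$ and any $\rho_0\in(U(\w_1),\rho_1)$. By \eqref{eq:fixedN}, $\PP(\cH_{N_0}\le\rho_0)\to1$ as $\alpha\to0$. On that event, $\cH_n\to0$ with conditional probability $1-O(\alpha)$.
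\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
(a) By translation, varying $\w^*$ over the unit ball is the same as varying $\w_1$ over the unit ball around a fixed minimizer. Apply Theorems~\ref{thm:clt} and \ref{thm:harm} with failure probability at most $\varepsilon/L$. The function $\x\mapsto\min\{\|\x\|^2,L\}$ is bounded and Lipschitz, so Theorem~\ref{thm:clt}(b) gives $\mathcal R_L\le\tr\Vb+\varepsilon$.

For (b) and (c), note that observing $\rr_k$ at a known query point is equivalent to observing
\[
\y_k=\w_k-\Hb^{-1}\rr_k=\w^*-\Hb^{-1}\z_k .
\]
These vectors are i.i.d., whatever the queries are.

(b) By induction, the output of a linear method is $\bm c+\sum_{k\le n}\Cb_k\y_k$ with deterministic coefficients. Put $\Cb=\sum_k\Cb_k$ and $X=n\|\tilde\w_n-\w^*\|^2$. Taking for $\w^*$ a top right singular vector of $\Cb-\Ib$, with a suitable sign, makes the norm of the bias at least $\|\Cb-\Ib\|$. By the Cauchy--Schwarz inequality,
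\[
\E X\ge n\|\Cb-\Ib\|^2+\frac{n\sigma^2}{d}\sum_k\|\Cb_k\Hb^{-1}\|_F^2
\ge n\|\Cb-\Ib\|^2+\frac{\sigma^2}{d}\|\Cb\Hb^{-1}\|_F^2 .
\]
The infimum of the right side over $\Cb$ tends to $t_0=\frac{\sigma^2}d\tr\Hb^{-2}$.

For independent centered vectors $\x_k$ we have $\E\|\sum\x_k\|^4\le\sum\E\|\x_k\|^4+3(\sum\E\|\x_k\|^2)^2$. By isotropy, $\E\|\Bb\z\|^4\le C(\E\|\Bb\z\|^2)^2$ for every matrix $\Bb$. Hence $\E X^2\le C(\E X)^2$, where $C$ depends only on the noise law. For $0<t<t_0$ and large $n$, the variable $X'=tX/\E X$ is at most $X$. So
\[
\E\min\{X,L\}\ge\E\big[X'-X'^2/L\big]\ge t-Ct^2/L ,
\]
which proves (b).

(c) We use the standard near-extremizers of Hardy's inequality. Fix a nonzero smooth function $\chi\ge0$ with compact support in $\R$, and let
\[
\phi(\z)=\|\z\|^{-(d-2)/2}\chi(\epsilon\log\|\z\|).
\]
Substituting $t=\epsilon\log\|\z\|$ and using $\int\chi\chi'=0$ gives
\[
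\frac{4\int\|\nabla\phi\|^2}{\int\phi^2\|\z\|^{-2}}=(d-2)^2+4\epsilon^2\frac{\int\chi'^2}{\int\chi^2}.
\]
This ratio is unchanged when $\phi$ is dilated or multiplied by a constant. We may therefore assume that $q_0=\phi^2$ is a probability density with $\E\|\z\|^{-2}=\tau^{-2}$. It is isotropic and satisfies (D). Since $\phi$ is smooth with compact support, the location model for $\y_k$ is differentiable in quadratic mean. Its Fisher information is
\[
\mathcal I=\frac4d\Big(\int\|\nabla\phi\|^2\Big)\Hb^2=\frac{(d-2)^2+O(\epsilon^2)}{d\,\tau^2}\,\Hb^2 .
\]

We now use the H\'ajek--Le Cam local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}. In such a model, for every estimator sequence and every loss $\ell\ge0$ with convex symmetric sublevel sets, it gives
\[
\liminf_{n\to\infty}\ \sup_{\|\w^*\|\le1}\E\,\ell\big(\sqrt n(\tilde\w_n-\w^*)\big)\ge\E\,\ell(\bm Z),\qquad\bm Z\sim N(\bm0,\mathcal I^{-1}).
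\]
Take $\ell(\x)=\min\{\|\x\|^2,L\}$. The right side tends to $\tr\mathcal I^{-1}$ as $L\to\infty$. Choosing $\epsilon$ small and then $L$ large proves (c).
\end{proof}

\end{document}
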